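# *Storchastic* by Error Recursion: A Short Proof of Any-Order Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Storchastic* framework of van Krieken, Tomczak and ten Teije combines a separately chosen gradient estimator for each sampling step into one surrogate loss. Its main theorem states that local conditions on these estimators make the derivatives of the loss unbiased, at any order. The original proof takes four inductions and several expansions with the general Leibniz rule. We derive the theorem from one identity: the error of the surrogate loss is the error made at the first sampling step, plus a linear combination of the errors made after it. The proof needs no additional assumptions, and one of the four conditions can be omitted. The same identity splits the variance of any derivative estimate into one term per sampling step.

## 1 Introduction

Many learning objectives are expectations over several rounds of sampling. To optimize them with automatic differentiation (AD), one builds a *surrogate loss* whose computed derivatives have the correct mean. DiCE [2] does this at every order of differentiation for the score function estimator. *Storchastic* [1] allows each sampling step its own estimator, with multiple samples, weights and control variates.

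Two approaches to proving such results are relevant here. The first manipulates the derivatives directly. Following it, [1] derives a recursion for derivatives of the MagicBox operator by induction on the order, and a product law for that operator by a second induction. It then multiplies out the loss and treats the control variates and the cost in two further inductions, both using the general Leibniz rule. The second approach differentiates an estimate that is unbiased on a whole neighborhood of the parameter [3]. This is shorter, but does not apply to *Storchastic*, whose estimators need only be correct up to a finite order at one point.

We instead study the *error* of the surrogate loss. It satisfies a linear recursion in which no derivatives appear, and the conditions of the theorem say exactly that the new error introduced at each step has mean-zero derivatives.

Our contributions are:

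1. A short, self-contained proof of Theorem 1 of [1], stated in Section 3.2 and proved in Appendices A and B.
2. An example showing that omitting the third condition admits more estimators, in Section 3.4.
3. An exact decomposition of the variance at any order, in Section 3.5. The unbiasedness proof does not depend on it.

## 2 Background

We fix an order $n\ge 0$ and the parameter value $\theta_0$ at which derivatives are wanted. We write $\nabla^{(m)}$ for the array of $m$-th order partial derivatives in $\theta$. Functions are measurable in the samples and $n$ times differentiable in $\theta$. As usual, assuming an equation includes assuming that its terms exist.

### 2.1 Stochastic Computation Graphs

A stochastic computation graph (SCG) [4] is a directed acyclic graph in which each node is either a function of its parents or is drawn from a distribution determined by them. Consider a cost node $C$, and split the stochastic nodes that influence it into topologically ordered groups $\mathcal S_1,\dots,\mathcal S_k$.

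We write $x_i$ for a value of $\mathcal S_i$ and call $x_{<i}=(x_1,\dots,x_{i-1})$ a *history*. Let $\mathbb E_{\mathcal S_i}$ be the expectation over $x_i$ given the history, which in general depends on $\theta$. Then
$$\mathbb E[C]=\mathbb E_{\mathcal S_1}\cdots\mathbb E_{\mathcal S_k}[C].$$
The problem is to estimate $\nabla^{(n)}\mathbb E[C]$ at $\theta_0$.

### 2.2 Formalizing AD Libraries

We use the calculus of [1], in the form given in [5]. An *expression* is built from constants and the coordinates of $\theta$ using ordinary functions and the *stop-grad* operator $\bot$. Sampled values count as constants.

Expressions are differentiated by the chain rule together with $\nabla\bot(u)=0$. The *evaluation* $\overrightarrow{e}$ is the ordinary function obtained by deleting every $\bot$ symbol from $e$. An AD library asked for the $m$-th derivative of $e$ returns $\overrightarrow{\nabla^{(m)}e}(\theta_0)$. The MagicBox operator [2] is
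$$\boxdot(u)=\exp(u-\bot(u)).$$

An expression is *identical under evaluation* if $\overrightarrow{\nabla^{(m)}e}=\nabla^{(m)}e$ for all $m$, so that it can be treated as the ordinary function $\overrightarrow e$. An SCG has this property if all its functions and distributions do.

Library documentation describes a stopped value as a constant [6]. We take this description literally.

**Definition 1.** The *frozen* expression $e^\circ$ is the ordinary function of $\theta$ obtained by replacing each outermost $\bot(u)$ in $e$ with the number $\overrightarrow u(\theta_0)$.

**Proposition 1.** *For every expression $e$ and every $m\le n$,*
$$\overrightarrow{\nabla^{(m)}e}(\theta_0)=\nabla^{(m)}e^\circ(\theta_0).$$

This follows from the chain rule, as we check in Appendix A.

## 3 Unbiasedness of *Storchastic*

We recall the surrogate loss in Section 3.1 and the theorem in Section 3.2. Section 3.3 presents the identity behind the proof. Section 3.4 gives two examples, and Section 3.5 applies the identity to variance.

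### 3.1 The Surrogate Loss

Each group $\mathcal S_i$ has a *gradient estimator* $\langle q_i,w_i,l_i,a_i\rangle$. Given a history, the *proposal distribution* $q_i$ draws a finite list $\mathcal X_i$ of values, possibly with auxiliary noise. Each $x_i\in\mathcal X_i$ receives a *weight* $w_i$, a *gradient function* $l_i$ and a *control variate* $a_i$. These are expressions in $\theta$ that may depend on the history, on $x_i$ and on the whole draw.

Sampling produces a tree. At level 1 we draw $\mathcal X_1$, at level 2 we draw a list $\mathcal X_2$ for each $x_1\in\mathcal X_1$, and so on. With $L_i=l_1+\dots+l_i$, the surrogate loss of [1] is
$$
SL=\sum_{x_1\in\mathcal X_1}w_1\Big[a_1+\sum_{x_2\in\mathcal X_2}w_2\Big[\boxdot(L_1)a_2+\dots+\sum_{x_k\in\mathcal X_k}w_k\big[\boxdot(L_{k-1})a_k+\boxdot(L_k)C\big]\dots\Big]\Big].\tag{1}
$$

As in the formal statement in [1, Appendix B], the expectation $\mathbb E_q$ over the tree is nested: level $k$ is integrated out first and level 1 last. For an integrable estimate this is the ordinary expectation, by Fubini's theorem.

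### 3.2 Conditions for Unbiasedness

**Theorem 1** (van Krieken, Tomczak and ten Teije [1]). *Let the SCG be identical under evaluation. Suppose that the following hold at $\theta_0$ for every $i$, every history and all $m=0,\dots,n$:*

1. $\mathbb E_{q_i}\big[\sum_{x_i\in\mathcal X_i}\overrightarrow{\nabla^{(m)}\big(w_i\boxdot(l_i)f(x_i)\big)}\big]=\overrightarrow{\nabla^{(m)}\mathbb E_{\mathcal S_i}[f(x_i)]}$ *for every deterministic function $f$;*
2. $\mathbb E_{q_i}\big[\sum_{x_i\in\mathcal X_i}\overrightarrow{\nabla^{(m)}(w_ia_i)}\big]=0$;
3. $\mathbb E_{q_i}\big[\sum_{x_i\in\mathcal X_i}\overrightarrow{\nabla^{(m)}w_i}\big]=0$ *if $m>0$;*
4. $\overrightarrow{q_i}=q_i$.

*Then, at $\theta_0$,*
$$\mathbb E_q\Big[\overrightarrow{\nabla^{(n)}SL}\Big]=\nabla^{(n)}\mathbb E[C].$$

Condition 1 says that the estimator is correct for a single expectation. As in [1], the function $f$ may also depend on $\theta$ and on the history. Condition 2 says that the control variate adds no bias. We will not use condition 3. Condition 4 serves only to identify $q_i$ with the distribution that the library actually samples.

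### 3.3 The Error Recursion

Freeze all expressions. For a history $x_{<i}$, define the exact remaining cost $V_i$ and its estimate $R_i$ by $V_{k+1}=R_{k+1}=C$ and
$$
V_i=\mathbb E_{\mathcal S_i}[V_{i+1}],\qquad
R_i=\sum_{x_i\in\mathcal X_i}w_i\big(a_i+\boxdot(l_i)R_{i+1}\big).\tag{2}
$$
Here $V_{i+1}$ and $R_{i+1}$ are taken at the extended history $(x_{<i},x_i)$. The *local error* is the error that step $i$ would make if all later steps were exact:
$$
D_i=\sum_{x_i\in\mathcal X_i}w_i\big(a_i+\boxdot(l_i)V_{i+1}\big)-V_i .
$$
Adding and subtracting $V_{i+1}$ inside the definition of $R_i$ gives
$$
\boxed{\;R_i-V_i=D_i+\sum_{x_i\in\mathcal X_i}w_i\boxdot(l_i)\,\big(R_{i+1}-V_{i+1}\big).\;}\tag{3}
$$

For $i=1$, the left side is $SL-\mathbb E[C]$. By conditions 1 and 2, the derivatives of $D_i$ up to order $n$ have mean zero. This property is preserved by linear combinations, even when the coefficients depend on $\theta$, so (3) carries it from the leaves of the tree to the root. Appendix B gives this argument in full.

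### 3.4 Examples

**The frozen loss can be biased near $\theta_0$.** Take one sample $x\sim p_\theta=\operatorname{Bernoulli}(\theta)$ at $\theta_0=\frac12$, with
$$w=1,\qquad l=\theta\cdot\bot(\nabla\log p_\theta(x)),\qquad a=0.$$
To first order this is the score function estimator, so the conditions hold for $n=1$. For $C=1$, however, the frozen loss has mean $\cosh(2\theta-1)$, which equals $\mathbb E[C]$ only at $\theta_0$. Theorem 1 therefore cannot be proved by showing that the frozen loss is unbiased and then differentiating.

**Condition 3 excludes valid estimators.** Let $p=\operatorname{Bernoulli}(\frac12)$ and take one sample from $q_\theta=\operatorname{Bernoulli}(\theta)$, with
$$w=p/q_\theta,\qquad l=\log q_\theta,\qquad a=0.$$
After freezing, $w\boxdot(l)=p/q_{\theta_0}$ is the usual importance weight. Conditions 1, 2 and 4 thus hold at every order, and our proof applies. Yet condition 3 fails whenever $\theta_0\neq\frac12$, since
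$$\mathbb E_q[\nabla w]=\frac1{2(1-\theta_0)}-\frac1{2\theta_0}.$$

### 3.5 Any-Order Variance

The conclusion of [1] raises the question of how the variances of the individual estimators combine. Identity (3) gives an exact formula. Let $P_i=\prod_{j<i}w_j\boxdot(l_j)$, frozen as before, and let $\partial$ denote any one partial derivative of order at most $n$, taken at $\theta_0$.

**Theorem 2.** *Assume the hypotheses of Theorem 1, except possibly condition 3. Suppose that the draws at each level are independent given the earlier levels, and that $\partial SL$ is square integrable. Then*
$$
\operatorname{Var}_q[\partial SL]=\sum_{i=1}^k\mathbb E_q\Big[\sum_{x_{<i}}\operatorname{Var}_{q_i}\big[\partial(P_iD_i)\big]\Big],
$$
*where the inner sum runs over the sampled histories, with multiplicity.*

The $i$-th term does not depend on the estimators used after step $i$. The control variate $a_i$ appears in no other term, so control variates can be optimized one step at a time. The proof is in Appendix C.

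## 4 Related Work

Theorem 1 and the framework are due to [1], and are also presented in the thesis [7]. We know of no other argument for the theorem at this generality. The written proof in [1] does not invoke condition 3 either, although the statement assumes it. DiCE [2] covers the score function case by induction on the order. ADEV [8] proves by logical relations that first-derivative estimators compose in a higher-order programming language, and can include *Storchastic* estimators as primitives. It views an estimator as acting on the remainder of the program, as we do in (2).

The closest work in method comes from off-policy evaluation. The recursion for $R_i$ has the shape of the doubly robust estimator of Jiang and Li [9], who also decompose its variance over time steps. Huang and Jiang [10] extend that analysis to first-order policy gradients, and Theorem 2 is an analogue of these results. Tang et al. [3] differentiate the doubly robust recursion to recover DiCE and its baselines. Their argument assumes unbiasedness on an open set of parameters, which the first example of Section 3.4 violates.

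The $V_i$ are value functions in the sense of Weber et al. [11], and they also occur in the proof in [1]. Reading a stopped value as a constant is folklore [6]. Our contribution is to combine these ideas so that the induction runs on the error, which handles the cost, the control variates and all orders together.

## 5 Conclusion

We proved the unbiasedness theorem for *Storchastic* by freezing stopped values and following the error through the sampling tree. After freezing, the product law for MagicBox is the one for the exponential function, and what remains is one identity and one induction. No formula for a higher derivative is needed, and no derivative is exchanged with an expectation. Since (3) also holds for biased estimators, it may be useful for bounding how their bias accumulates.

## A Evaluation by Freezing

*Proof of Proposition 1.* Let a prime denote differentiation in one coordinate of $\theta$. We check, along the construction of $e$, that
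$$\overrightarrow e(\theta_0)=e^\circ(\theta_0)\qquad\text{and}\qquad (e')^\circ=(e^\circ)'.$$
Both are clear for constants and coordinates. For $e=\bot(u)$, the first is Definition 1 and the second reads $0=0$. For $e=\phi(e_1,\dots,e_r)$, evaluation and freezing both act on each argument separately. This gives the first identity and, writing $\phi_j$ for the partial derivatives of $\phi$, also the second:
$$(e')^\circ=\sum_j\phi_j(e_1^\circ,\dots,e_r^\circ)\,(e_j^\circ)'=(e^\circ)'.$$
Now apply the first identity to $\nabla^{(m)}e$, and then the second $m$ times. ∎

## B Unbiasedness of *Storchastic* (formal)

Call a random function $Z$ of $\theta$ *centered* if $\nabla^{(m)}Z(\theta_0)$ has mean zero for all $m=0,\dots,n$. We use one fact about this notion:

> (∗) If $Z_1,\dots,Z_r$ are centered and $g_1,\dots,g_r$ are nonrandom functions of $\theta$, then $\sum_jg_jZ_j$ is centered.

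Indeed, by the product rule, each derivative of the sum is a linear combination, with nonrandom coefficients, of derivatives of the $Z_j$ of no higher order.

*Proof of Theorem 1, without condition 3.* By Proposition 1, we may freeze all expressions and read the evaluated derivatives in the theorem as ordinary derivatives at $\theta_0$. This leaves the SCG unchanged, since it is identical under evaluation. In particular, $V_1=\mathbb E[C]$.

Now $\boxdot(u)=\exp(u(\theta)-u(\theta_0))$, so $\boxdot(L_i)=\boxdot(l_1)\cdots\boxdot(l_i)$. In (1), pull $\boxdot(l_1)$ out of the sum over $\mathcal X_2$, then $\boxdot(l_2)$ out of the sum over $\mathcal X_3$, and so on. This gives $SL=R_1$.

It therefore suffices to show that $R_i-V_i$ is centered for every $i$ and every fixed history. We use downward induction on $i$, starting from $R_{k+1}-V_{k+1}=0$.

Let $i\le k$, and hold the draw $\mathcal X_i$ fixed. Then $D_i$ and the coefficients $w_i\boxdot(l_i)$ in (3) are nonrandom. By the induction hypothesis and (∗), the sum in (3) is centered with respect to the later draws. Integrating out those draws, and then $\mathcal X_i$, we find at $\theta_0$, for all $m\le n$,
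$$
\mathbb E_q\big[\nabla^{(m)}(R_i-V_i)\big]
=\mathbb E_{q_i}\big[\nabla^{(m)}D_i\big]
=0+\nabla^{(m)}\mathbb E_{\mathcal S_i}[V_{i+1}]-\nabla^{(m)}V_i=0.
$$
The middle equality is condition 2 together with condition 1 for $f=V_{i+1}$. ∎

## C Any-Order Variance

*Proof of Theorem 2.* Substituting (3) into itself and applying $\partial$ gives
$$\partial SL=\partial\,\mathbb E[C]+\sum_{i=1}^kY_i,\qquad Y_i=\sum_{x_{<i}}\partial(P_iD_i).$$
The variable $Y_i$ is determined by levels $1,\dots,i$. Given the levels before $i$, each $P_i$ is nonrandom and each $D_i$ is centered, so every summand of $Y_i$ has mean zero by (∗).

Hence $\partial\,\mathbb E[C]+Y_1+\dots+Y_i$ is the conditional expectation of $\partial SL$ given the first $i$ levels. The $Y_i$ are thus square-integrable martingale differences, and
$$\operatorname{Var}_q[\partial SL]=\sum_{i=1}^k\mathbb E_q[Y_i^2].$$
Given the levels before $i$, the summands of $Y_i$ are independent with mean zero, so the conditional mean of $Y_i^2$ is the sum of their variances. ∎
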